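\documentclass{amsart}
\usepackage{amsmath,amssymb,amsfonts,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\df}{def}

\begin{document}
\title[Freeness over the diagonal in any characteristic]{Ranks of randomly permuted matrices and freeness over the diagonal in any characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A,B$ be arbitrary $N\times N$ matrices over a field, and let $P$ be a uniform random permutation matrix. We show that the rank of $A+PBP^{-1}$ is given, up to an expected error $O(N^{3/4})$, by a diagonal version of the Bercovici--Voiculescu formula for the atoms of a free convolution. More generally, the rank of a fixed noncommutative polynomial in deterministic matrices and independent uniform permutation matrices agrees, up to an error of the same order, with its rank in an algebraic model of freeness over the diagonal. The bounds depend neither on the field nor on the matrices. As a consequence, L\"uck approximation holds in every characteristic for uniform random permutation representations of finitely generated free groups.
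\end{abstract}
\maketitle

\section{Introduction}

Independent random matrices whose laws are invariant under conjugation by permutations need not be asymptotically free. Au, C\'ebron, Dahlqvist, Gabriel, and Male \cite{ACDGM} found the right substitute: under boundedness assumptions, such matrices are asymptotically free over the diagonal (see \cite{Imbert} for rates of convergence). This is a statement about moments of complex matrices. However, the dimension of an eigenspace is a corank, and it makes sense over every field. The purpose of this paper is to show that, for ranks, freeness over the diagonal holds over every field and with no assumption on the matrices being permuted.

Our starting point is a question studied by Belinschi \cite{Bel}: if a sum has an eigenvalue, what does this force on the summands? For free selfadjoint variables, Bercovici and Voiculescu \cite[Theorem 7.4]{BV} proved that an atom of the sum at $\lambda$ comes from atoms of the summands at points $\alpha,\beta$ with $\alpha+\beta=\lambda$, and that its mass is the sum of their masses minus one. For variables free over a commutative algebra, \cite{Bel} shows that the boundary behaviour of the subordination functions takes over the role of $\alpha$ and $\beta$. This analysis was extended in \cite{BBL}, and it leads to a variational formula for the meet of two projections which are free with amalgamation \cite[Theorem 2.2]{GoG}. All these arguments rely on positivity.

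We obtain the following answer for matrices. Let $\F$ be a field and $A,B\in M_N(\F)$. Write $A[J,I]$ for the submatrix with rows in $J$ and columns in $I$, and put
\begin{equation}\label{r}
r(A,B)=\min_{I,J,\omega}\Big(|I^c|+|J^c|+\rk(A-\omega)[J,I]+\rk(B+\omega)[J,I]\Big),
\end{equation}
where $I,J\subseteq[N]=\{1,\dots,N\}$ and $\omega$ runs over the diagonal matrices. Clearly $\rk(A+B)\le r(A,B)$. We show that, once $B$ has been conjugated by a uniform permutation matrix $P$, there is essentially no other reason for the sum to be singular:
$$
\E\left[r(A,PBP^{-1})-\rk(A+PBP^{-1})\right]\le54N^{3/4}.
$$

This is one part of our main result, Theorem \ref{main}, which treats all matrix polynomials in deterministic matrices and independent uniform permutation matrices. Their rank is shown to be within $O(N^{3/4})$ of the rank in a model over a free skew field. For $\F=\mathbb C$, that model realizes the free product with amalgamation over the diagonal. If the polynomial is evaluated at conjugates of families which each commute with a transitive permutation group, the diagonal disappears from the answer: random permutations give nearly the largest rank that any conjugating matrices can give. This is a counterpart, in any characteristic, of the fact that scalar freeness minimizes atoms \cite{ACSY}.

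The case with no deterministic matrices is of independent interest. It says that a matrix over the group algebra of a free group, evaluated at random permutations, has normalized rank converging to its rank over the free skew field. In characteristic zero this convergence is an instance of the approximation theorem of L\"uck and its extensions \cite{Luck,ES,JZ1}, whose proofs use spectral measures. Its analogue in positive characteristic is a conjecture, discussed in \cite{JZ2}. We prove it for uniform random permutation representations of free groups, and we deduce the growth of the Betti numbers of the corresponding random covers, over all fields simultaneously (Corollary \ref{covers}). We make no claim about a prescribed sequence of finite quotients.

The closest earlier results over arbitrary fields concern particular sparse ensembles. Coja-Oghlan, Erg\"ur, Gao, Hetterich, and Rolvien \cite{CEGHR} found the asymptotic rank of matrices with given row and column degree distributions. Van der Hofstad, M\"uller, and Zhu \cite{HMZ} did so for weighted Erd\H{o}s--R\'enyi graphs, extending a formula obtained over $\mathbb R$ in \cite{BLS}. Corollary \ref{sparse} gives a quantitative result of this type for arbitrary degree sequences. We know of no earlier rank formula in positive characteristic that covers general polynomials in random permutations.

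Like \cite{CEGHR}, we set a few random coordinates equal to zero in order to remove short linear relations. This device, called pinning, goes back to \cite{Mon,RT}. It is normally used to exclude relations among boundedly many \emph{random} coordinates. The new point is that it also excludes relations between two random coordinates and an \emph{arbitrary} third one (Lemma \ref{pin}), and that this property by itself implies a rank formula (Lemma \ref{cert}).

\section{Algebraic tools}

Throughout, $\F$ is a field. A \emph{division algebra} is a skew field $D$, possibly of infinite dimension, which contains $\F$ in its centre. Columns over $D$ form right vector spaces, on which matrices act from the left. For a subspace $Y\subseteq\F^m$, the subspace $Y\otimes D\subseteq D^m$ has the same dimension and is stable under left multiplication by $D$.

We need one fact from the theory of free ideal rings \cite[Chapter 7]{Cohn}. If $\Gamma$ is a free group, then $\F[\Gamma]$ embeds in a division algebra $\mathcal D_\F(\Gamma)$, the \emph{free skew field}, over which the rank of a matrix $Q$ with entries in $\F[\Gamma]$ equals its inner rank. The latter is the least $\rho$ such that $Q=Q_1Q_2$ over $\F[\Gamma]$, with $Q_1$ having $\rho$ columns. We denote this number by $\rk_{\F[\Gamma]}Q$. Applying a representation to such a factorization gives
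\begin{equation}\label{inner}
\rk\sigma(Q)\le N\rk_{\F[\Gamma]}Q\quad\text{for every homomorphism }\sigma\colon\Gamma\to GL_N(\F).
\end{equation}

Let $\Omega$ be a set of $n$ elements, called \emph{sites}, and let $\mathcal X=(\F^d)^\Omega$, where $d\ge1$. We write $z_a\in\F^d$ for the component of $z\in\mathcal X$ at the site $a$. A subspace of $\mathcal X$ is \emph{diagonal} if it has the form $W=\bigoplus_aW_a$ with $W_a\subseteq\F^d$. For all distinct sites $a,b$, fix $g_{ab}\in GL_d(\F)$ with $g_{ba}=g_{ab}^{-1}$. A \emph{matching} $M$ is a set of disjoint pairs of sites, called \emph{edges}. Gluing a subspace $Z\subseteq\mathcal X$ along $M$ produces the space
$$
Z_M=\{z\in Z\colon z_a=g_{ab}z_b\text{ for all }\{a,b\}\in M\}.
$$
Call a diagonal subspace $W$ \emph{compatible} with $M$ if $W_a=g_{ab}W_b$ for all $\{a,b\}\in M$, and define
$$
\chi(Z,M;W)=\dim(Z\cap W)-\sum_{\{a,b\}\in M}\dim W_a,\qquad
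\chi(Z,M)=\max_{W\text{ compatible}}\chi(Z,M;W).
$$
After orienting the edges, we have for compatible $W$ a linear map
\begin{equation}\label{partial}
\partial\colon Z\cap W\to\bigoplus_{(a,b)\in M}W_a,\qquad\partial z=(z_a-g_{ab}z_b)_{(a,b)\in M},
\end{equation}
whose kernel is $Z_M\cap W$. Therefore the \emph{defect}
$$
\df(Z,M)=\dim Z_M-\chi(Z,M)
$$
is nonnegative. Bounds of this kind appear in matroid intersection \cite{Edm}, in the description of noncommutative rank \cite{FR}, and as the maximum excess of a sheaf on a graph \cite{Fri}.

\begin{remark}\label{lip}
Deleting an edge $\{a,b\}$ from $M$ increases each of $\dim Z_M$ and $\chi(Z,M)$ by an amount between $0$ and $d$. For the first quantity this is clear. For the second, a compatible $W$ stays compatible after the deletion, and its value does not decrease. Conversely, if $W$ is compatible with the smaller matching, then replacing $W_a$ and $W_b$ by $\F^d$ makes it compatible with $M$, at a cost of at most $d$.
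\end{remark}

Say that two sites $a,b$ are \emph{linked} in a subspace $S\subseteq\mathcal X$ if there are a site $f$ and linear forms $\alpha,\beta,\lambda$ on $\F^d$ such that
$$
\alpha(z_a)+\beta(z_b)=\lambda(z_f)\quad\text{for all }z\in S,
$$
while neither $\alpha(z_a)$ nor $\beta(z_b)$ vanishes identically on $S$. The site $f$ is arbitrary, and $\lambda=0$ is allowed. The next lemma shows that only linked edges contribute to the defect.

\begin{lemma}\label{cert}
Let $\ell$ be the number of edges $e\in M$ whose two ends are linked in $Z_{M\setminus\{e\}}$. Then $\df(Z,M)\le d\ell$.
\end{lemma}

\begin{proof}
For every site $f$, put $W_f=\{z_f\colon z\in Z_M\}$. Then $W$ is compatible and contains $Z_M$, so the map \eqref{partial} has kernel $Z_M$. It suffices to prove that its image contains the summand $W_a$ of each edge $e=(a,b)$ whose ends are not linked in $S=Z_{M\setminus\{e\}}$. Indeed, the cokernel then has dimension at most $d\ell$, so that $\chi(Z,M;W)\ge\dim Z_M-d\ell$.

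Let $L$ and $R$ be the projections of $S$ to the sites $a$ and $b$. The map $z\mapsto(z_a,z_b)$ sends $S$ onto $L\oplus R$. Otherwise a nonzero form on $L\oplus R$ would give a relation $\alpha(z_a)+\beta(z_b)=0$ on $S$ in which one term, and hence both, are not identically zero, and $a,b$ would be linked.

Let $w\in W_a$. Since $w\in L\cap g_{ab}R$, there is $z\in S$ with $z_a=w$ and $z_b=0$. We claim that $z\in W$. Fix a site $f$ and a form $\lambda$ which vanishes on $W_f$. The form $y\mapsto\lambda(y_f)$ on $S$ vanishes on $Z_M$, which is the kernel of $y\mapsto y_a-g_{ab}y_b$. Hence there is a form $\xi$ on $\F^d$ with
$$
\lambda(y_f)=\xi(y_a)-\xi(g_{ab}y_b),\qquad y\in S.
$$
As $a,b$ are not linked, $\xi$ vanishes on $L$ or on $g_{ab}R$. In either case $\xi(w)=0$, and taking $y=z$ gives $\lambda(z_f)=0$. This proves the claim. Finally, $\partial z$ equals $w$ at the edge $e$ and zero at all other edges.
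\end{proof}

We show next that pinning leaves few linked pairs. A union bound over the third site would lose too much. Instead we use that $m$ pinned sites contain about $m^2/2$ pairs, while each site can account for only boundedly many of them. The count is reminiscent of the Katz--Trevisan bound for locally decodable codes \cite{KT}.

\begin{lemma}\label{pin}
Let $Z\subseteq\mathcal X$ be a subspace, let $h\ge1$ and $m\ge2$ be integers, and put $r=h+m$. Let $a_1,\dots,a_r,b_1,\dots,b_r$ be random sites whose joint law is unchanged by any permutation of the $a_i$, and also by any permutation of the $b_i$. Put $Z_t=\{z\in Z\colon z_{a_i}=z_{b_i}=0\text{ for }i\le t\}$, and let $p_t$ be the probability that $a_r,b_r$ are linked in $Z_t$. Then
$$
\sum_{t=0}^{h-1}p_t\le2dm+\frac{2d^2n}{m-1}.
$$
\end{lemma}

\begin{proof}
Let $E_f\subseteq Z^*$ be the space of forms $z\mapsto\lambda(z_f)$, so that $\dim E_f\le d$. The annihilator of $Z_t$ in $Z^*$ is $K_t=\sum_{i\le t}(E_{a_i}+E_{b_i})$. Thus $a,b$ are linked in $Z_t$ if and only if there are a site $f$ and elements
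\begin{equation}\label{dual}
\alpha\in E_a\setminus K_t,\quad\beta\in E_b\setminus K_t\quad\text{with}\quad\alpha+\beta\in E_f+K_t.
\end{equation}
Put $\rho_f(t)=\dim(E_f\cap K_t)$ and $\delta_f(t)=\rho_f(t+m)-\rho_f(t)$. Since $\rho_f$ is nondecreasing with values in $[0,d]$, we have, for every site and every outcome,
\begin{equation}\label{tele}
\sum_{t=0}^{h-1}\delta_f(t)\le dm.
\end{equation}

Fix $t<h$. For $t<i\le t+m$, call $a_i$ \emph{fresh} if $E_{a_i}\cap K_{i-1}\subseteq K_t$, and likewise for $b_i$. Exchanging $a_i$ and $a_r$ changes neither $K_t$ nor $K_{i-1}$, so
\begin{equation}\label{fresh}
\Prob(a_i\text{ is not fresh})=\Prob\big(\rho_{a_r}(i-1)>\rho_{a_r}(t)\big)\le\E\,\delta_{a_r}(t).
\end{equation}
The same holds with $b$ in place of $a$.

Let us count the pairs $t<i<j\le t+m$ such that $a_i$ and $b_j$ are both fresh and are linked in $Z_t$. For each of them choose $f,\alpha,\beta$ as in \eqref{dual}. By freshness, $\alpha\in K_i\setminus K_{i-1}$ and $\beta\in K_j\setminus K_{j-1}$. An element of $E_f$ congruent to $\alpha+\beta$ modulo $K_t$ therefore lies in $K_j\setminus K_{j-1}$, and so $\rho_f(j)>\rho_f(j-1)$. Hence a given $f$ occurs with at most $\delta_f(t)$ values of $j$.

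Now fix $f$ and $j$, and let $\alpha_i$ be the element chosen for the pair $(i,j)$, for each $i$ that occurs with them. The $\alpha_i$ are linearly independent modulo $K_t$, because $\alpha_i\in K_i\setminus K_{i-1}$. They belong to $K_{j-1}$, and the freshness of $b_j$ gives $(E_{b_j}+K_t)\cap K_{j-1}=K_t$. So they are also independent modulo $E_{b_j}+K_t$. Since they all lie in $E_f+E_{b_j}+K_t$, there are at most $d$ of them. The number of pairs being counted is thus at most $d\sum_f\delta_f(t)$.

By the symmetry assumption, each of the $m(m-1)/2$ pairs $(a_i,b_j)$ with $t<i<j\le t+m$ is linked in $Z_t$ with probability $p_t$. Together with \eqref{fresh}, this yields
$$
p_t\le\E\,\delta_{a_r}(t)+\E\,\delta_{b_r}(t)+\frac{2d}{m(m-1)}\sum_{f\in\Omega}\E\,\delta_f(t).
$$
Summing over $t$ and using \eqref{tele} completes the proof.
\end{proof}

The remaining two lemmas serve to compute $\chi$ in the presence of symmetry. The first is the usual construction of a Harder--Narasimhan filtration.

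\begin{lemma}\label{HN}
Let $V$ be a nonzero finite-dimensional vector space, and let $\mathcal L$ be a family of subspaces which contains $0$ and $V$ and is closed under sums and intersections. Let $S\subseteq V$ be any subspace. There are a chain $0=Y_0\subsetneq\dots\subsetneq Y_p=V$ in $\mathcal L$ and numbers $1\ge s_1>\dots>s_p\ge s_{p+1}=0$ such that
\begin{equation}\label{slope}
\dim(S\cap Y)-\dim(S\cap Y_{l-1})\le s_l(\dim Y-\dim Y_{l-1})
\end{equation}
whenever $Y_{l-1}\subseteq Y\in\mathcal L$, and
\begin{equation}\label{abel}
\dim(S\cap Y)\le\sum_{l=1}^p(s_l-s_{l+1})\dim(Y\cap Y_l),\qquad Y\in\mathcal L,
\end{equation}
with equality in \eqref{abel} for $Y=V$. The chain is preserved by every linear automorphism of $V$ which preserves $S$ and $\mathcal L$.
\end{lemma}

\begin{proof}
The function $\varphi(Y)=\dim(S\cap Y)$ satisfies
\begin{equation}\label{super}
\varphi(Y+Y')+\varphi(Y\cap Y')\ge\varphi(Y)+\varphi(Y').
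\end{equation}
Given $Y_{l-1}\ne V$, let $s_l\in[0,1]$ be the least number for which \eqref{slope} holds. By \eqref{super}, the subspaces giving equality in \eqref{slope} are closed under sums. Let $Y_l$ be the largest one. Its maximality makes the slopes strictly decreasing, and the construction involves no choices, which gives the last assertion. Applying \eqref{super} to $Y\cap Y_l$ and $Y_{l-1}$, and then \eqref{slope} to their sum, we get
$$
\varphi(Y\cap Y_l)-\varphi(Y\cap Y_{l-1})\le s_l\big(\dim(Y\cap Y_l)-\dim(Y\cap Y_{l-1})\big),
$$
with equality if $Y=V$. Summation over $l$ gives \eqref{abel}.
\end{proof}

Permutations fit into this framework as follows. Take $\Omega=[k]\times\{+,-\}\times[N]$ and $g_{ab}=1$, and call the $2k$ sets $\{(j,\pm)\}\times[N]$ \emph{layers}. A tuple $\pi=(\pi_1,\dots,\pi_k)$ of permutations of $[N]$ defines a perfect matching $M(\pi)$, which joins $(j,-,i)$ to $(j,+,\pi_j(i))$. A diagonal subspace $W$ is \emph{layered} if $W_a$ depends only on the layer of $a$, and \emph{uniform} if $W_{(j,\pm,i)}$ depends only on $j$. Uniform subspaces are compatible with every $M(\pi)$. The following lemma extends Friedman's theorem that the maximum excess scales under coverings \cite{Fri}.

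\begin{lemma}\label{sym}
Assume that $Z$ is invariant under a group of permutations of $\Omega$ whose orbits are the layers. Then, for every $\pi$, the maximum defining $\chi(Z,M(\pi))$ is attained at a uniform subspace.
\end{lemma}

\begin{proof}
Let $W$ be compatible, and abbreviate its value to $\chi(W)=\dim(Z\cap W)-\frac12\dim W$. Apply Lemma \ref{HN} to $S=W$ and the family of uniform subspaces, obtaining $Y_l$ and $s_l$.

Inequality \eqref{slope} holds in fact for every layered $Y\supseteq Y_{l-1}$. To see this, let $Y^+$ and $Y^-$ be the uniform subspaces which agree with $Y$ on the positive and the negative layers, respectively. By compatibility, $W$ has the same components on two matched layers, up to their order. So $\dim(W\cap Y)$ and $\dim Y$ are the averages of the corresponding numbers for $Y^+$ and $Y^-$.

The space $V_l=Y_l/Y_{l-1}$ is again a direct sum over the sites, and the group acts on it. Let $Z^l,W^l\subseteq V_l$ be the images of $Z\cap Y_l$ and $W\cap Y_l$. Then $Z^l$ is invariant, $W^l$ is diagonal, and the previous paragraph shows that $\dim(W^l\cap Y)\le s_l\dim Y$ for all layered $Y\subseteq V_l$. Apply Lemma \ref{HN} a second time, to $Z^l$ and the family of all diagonal subspaces of $V_l$. The resulting chain $(Y'_i)$, with slopes $\sigma_i$, is invariant under the group, hence layered. By \eqref{abel},
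\begin{align*}
\dim(Z^l\cap W^l)&\le\sum_i(\sigma_i-\sigma_{i+1})\dim(W^l\cap Y'_i)\\
&\le s_l\sum_i(\sigma_i-\sigma_{i+1})\dim Y'_i=s_l\dim Z^l.
\end{align*}
The image of $Z\cap W\cap Y_l$ in $V_l$ lies in $Z^l\cap W^l$, so
$$
\dim(Z\cap W)\le\sum_ls_l\dim Z^l=\sum_l(s_l-s_{l+1})\dim(Z\cap Y_l).
$$
The equality case of \eqref{abel} gives $\dim W=\sum_l(s_l-s_{l+1})\dim Y_l$. Thus $\chi(W)\le\sum_l(s_l-s_{l+1})\chi(Y_l)$. The weights are nonnegative with sum at most one, and $\chi(Y_0)=0$. Hence $\chi(W)\le\max_{0\le l\le p}\chi(Y_l)$.
\end{proof}

\section{Kernels and ranks}

We return to a general set $\Omega$ of $n$ sites and make the matching random. Assume that $\Omega$ is partitioned into $k$ classes of even size, some of which may be split into two equal halves. In an unsplit class, choose a uniform perfect matching. In a split class, choose a uniform matching of one half onto the other. These choices are independent, and $M$ denotes their union. The field $\F$, the subspace $Z\subseteq(\F^d)^\Omega$ and the maps $g_{ab}$ are arbitrary, but are fixed before $M$ is chosen.

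\begin{theorem}\label{glue}
Under these hypotheses,
$$
\E\df(Z,M)\le9kd^{7/4}n^{3/4},
$$
and $\Prob\big(\df(Z,M)\ge\E\df(Z,M)+s\big)\le\exp(-s^2/(16d^2n))$ for all $s>0$.
\end{theorem}

\begin{proof}
Put $x=dn$, $h=\lceil x^{3/4}\rceil$, $m=1+\lceil x^{1/2}\rceil$ and $r=h+m$. Independently for each class, list its edges in uniform random order as $(a_1,b_1),(a_2,b_2),\dots$. Orient them from the first half to the second if the class is split, and by independent fair coins otherwise. If the class has fewer than $r$ edges, delete all of them. If not, delete the first $r-1$ edges, choose $t$ uniformly in $\{0,\dots,h-1\}$, and call the first $t$ edges \emph{pinned}. Let $M'$ be the set of edges which were not deleted, and let $Z'$ consist of the elements of $Z$ which vanish at both ends of every pinned edge.

An element of $Z_M$ which vanishes at one end of each pinned edge belongs to $Z'_{M'}$. Hence $\dim Z_M\le\dim Z'_{M'}+dk(h-1)$. By Remark \ref{lip} and the inclusion $Z'\subseteq Z$, we also have $\chi(Z,M)\ge\chi(Z',M')-dk(r-1)$. Since $h+r-2\le5x^{3/4}$, Lemma \ref{cert} gives
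\begin{equation}\label{reduce}
\df(Z,M)\le d\ell+5dkx^{3/4},
\end{equation}
where $\ell$ counts the edges $e\in M'$ whose ends are linked in $Z'_{M'\setminus\{e\}}$.

Fix a class with at least $r$ edges. By symmetry, its edges of index at least $r$ all have the same probability of being counted, so consider $e=(a_r,b_r)$. Condition on the edges of index greater than $r$ in this class, and on all choices made in the other classes. Let $Z^0$ be obtained from $Z$ by gluing along $M'\setminus\{e\}$ and imposing the pins of the other classes. This space is determined by the conditioning. The conditional law of $a_1,\dots,a_r,b_1,\dots,b_r$ is uniform over the admissible enumerations of the remaining sites of the class, so it has the symmetry required in Lemma \ref{pin}. In the notation of that lemma, $Z'_{M'\setminus\{e\}}=(Z^0)_t$. The probability that $e$ is counted is therefore at most
$$
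\frac{2d}{h}\left(m+\frac{x}{m-1}\right)\le\frac{2d\,(2x^{1/2}+2)}{x^{3/4}}\le8dx^{-1/4}.
$$
There are at most $n/2$ edges, so $\E\ell\le4x^{3/4}$. The first assertion now follows from \eqref{reduce}.

For the second, reveal $M$ in $n/2$ steps, each time exposing the partner of the first unmatched site. The conditional laws given two possible partners are related by the transposition of these two sites, which replaces two edges by two others. By Remark \ref{lip}, this changes the defect by at most $4d$. The increments of the associated martingale are thus bounded by $4d$, and Azuma's inequality applies.
\end{proof}

We now pass to matrices. Let $Q$ be a rectangular matrix whose entries are $\F$-linear combinations of words in letters $x_1,x_2,\dots$ and $u_1^{\pm1},\dots,u_k^{\pm1}$. Choose $d\ge1$ so that, for each $j$, the letters $u_j^{\pm1}$ occur at most $d$ times in total in $Q$. Let $A=(A_1,A_2,\dots)$ be a tuple in $M_N(\F)$. For a division algebra $D$ and $G=(G_1,\dots,G_k)\in GL_N(D)^k$, we write $Q(A,G)$ for the block matrix obtained by substituting $A_i$ for $x_i$ and $G_j$ for $u_j$.

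Let $P=(P_1,\dots,P_k)$ be the matrices of independent uniform permutations $\pi_j$ of $[N]$, with $P_je_i=e_{\pi_j(i)}$. Let $\Lambda$ be the free group on $kN$ generators $t_{ji}$, and put
$$
T_j=\operatorname{diag}(t_{j1},\dots,t_{jN}),\qquad TP=(T_1P_1,\dots,T_kP_k).
$$
Passing from $P$ to $TP$ replaces a permuted matrix $B=P_jA_iP_j^{-1}$ by $T_jBT_j^{-1}$.

\begin{remark}\label{free}
This is an algebraic model of freeness over the diagonal. Let $\F=\mathbb C$, and view $T_j$ as a unitary matrix over the group von Neumann algebra of $\Lambda$. The algebras $T_jM_N(\mathbb C)T_j^{-1}$ contain the complex diagonal matrices and are free over them. Indeed, the entries of an alternating product of elements with zero diagonal are linear combinations of words
$$
t_{j_1i_0}t_{j_1i_1}^{-1}\,t_{j_2i_1}t_{j_2i_2}^{-1}\cdots\qquad(i_{s-1}\ne i_s,\ j_s\ne j_{s+1}),
$$
which are reduced and so have trace zero. By Linnell's theorem \cite{Lin}, the von Neumann rank of a matrix over $\mathbb C[\Lambda]$ is its rank over the free skew field. So, for a polynomial in $k$ permuted families, $\rk_{\mathbb C[\Lambda]}Q(A,TP)$ is exactly its rank in the free product of these families with amalgamation over the diagonal, with the trace normalized to have total mass $N$.
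\end{remark}

A standard linearization connects these matrices to Theorem \ref{glue}. Take again $\Omega=[k]\times\{+,-\}\times[N]$. An element $y\in(D^d)^\Omega$ is the same thing as a family of columns $y^\pm_{jo}\in D^N$, with $j\in[k]$ and $o\in[d]$. The component of $y$ at the site $(j,\pm,i)$ lists the $i$th entries of $y^\pm_{j1},\dots,y^\pm_{jd}$.

\begin{lemma}\label{lin}
There are a subspace $Z\subseteq(\F^d)^\Omega$ and an integer $c$, depending only on $Q$ and $A$, such that for every division algebra $D$ and every $G\in GL_N(D)^k$,
$$
\dim_D\ker Q(A,G)=c+\dim_D\{y\in Z\otimes D\colon y^+_{jo}=G_jy^-_{jo}\text{ for all }j,o\}.
$$
\end{lemma}

\begin{proof}
Compute $Q(A,G)v$ by applying the letters of each word one at a time. For the $o$th occurrence of $u_j^{\pm1}$, introduce unknown columns for its input and its output. If the letter is $u_j$, call the input $y^-_{jo}$ and the output $y^+_{jo}$. If it is $u_j^{-1}$, exchange these names. In both cases the action of the letter is expressed by $y^+_{jo}=G_jy^-_{jo}$.

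The remaining equations do not involve $G$. They state that each input is a word in $A$ applied to the preceding output or to a block of $v$, that the resulting value of $Q(A,G)v$ is zero, and that unused columns $y^\pm_{jo}$ are zero. Let $\widetilde Z$ be their space of solutions $(v,y)$ over $\F$. Once all equations are imposed, $v$ determines $y$, so the full system has solution space isomorphic to $\ker Q(A,G)$. Take for $Z$ the image of $\widetilde Z$ under $(v,y)\mapsto y$, and for $c$ the dimension of the kernel of this map.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\F$ be any field, let $Q,k,d$ be as above, let $A$ be any tuple in $M_N(\F)$, and let $P_1,\dots,P_k$ be independent uniform permutation matrices. Put $\varepsilon=16(kd)^{7/4}N^{3/4}$. For each of the quantities $R$ listed below, the difference $\delta=R-\rk Q(A,P)$ is nonnegative and satisfies
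\begin{equation}\label{bound}
\E\delta\le\varepsilon,\qquad\Prob(\delta\ge\varepsilon+s)\le\exp\left(-\frac{s^2}{32kd^2N}\right)\quad(s>0).
\end{equation}
\begin{enumerate}
\item In all cases, $R=\rk_{\F[\Lambda]}Q(A,TP)$.
\item If $Q$ contains no letter $x_i$, then $R=N\rk_{\F[\Gamma]}Q$, where $\Gamma$ is the free group on $u_1,\dots,u_k$.
\item Suppose that $A$ is divided into $k$ families, each of which commutes with some transitive group of permutation matrices, and that the entries of $Q$ are polynomials in the words $u_jx_iu_j^{-1}$, with $A_i$ in the $j$th family. Then $R=\max_{D,G}\rk_DQ(A,G)$, the maximum being over all division algebras $D$ and all $G\in GL_N(D)^k$.
\item If $Q=x_1+u_1x_2u_1^{-1}$, with $k=1$ and $d=2$, then $R=r(A_1,P_1A_2P_1^{-1})$, as defined in \eqref{r}. If, moreover, each of $A_1,A_2$ commutes with a transitive group of permutation matrices, this number equals
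$$
\min\Big\{N,\ \min_{\alpha\in\F}\big(\rk(A_1-\alpha)+\rk(A_2+\alpha)\big)\Big\}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
The matching $M=M(\pi)$ is of the type considered in Theorem \ref{glue}, with $k$ split classes and $n=2kN$. Since $9\cdot2^{3/4}<16$, it is enough to prove in each case that $0\le\delta\le\df(Z,M)$ for a deterministic subspace $Z$. In the first three cases we take $Z$ and $c$ from Lemma \ref{lin}, so that $\dim\ker Q(A,P)=c+\dim Z_M$. Consequently, if $G$ satisfies
\begin{equation}\label{goal}
\dim_D\ker Q(A,G)\ge c+\chi(Z,M),
\end{equation}
then $\rk_DQ(A,G)-\rk Q(A,P)\le\df(Z,M)$.

(1) The trivial representation of $\Lambda$ sends $Q(A,TP)$ to $Q(A,P)$, so $\delta\ge0$ by \eqref{inner}. For $D=\mathcal D_\F(\Lambda)$ and $G=TP$, the equations in Lemma \ref{lin} read $y_a=t_ay_b$. Here $(a,b)$ runs over $M$, with $a=(j,+,i)$ and $t_a=t_{ji}$. If $W$ is compatible, the $D$-linear map $y\mapsto(y_a-t_ay_b)_{(a,b)}$ sends $(Z\cap W)\otimes D$ into $\bigoplus_{(a,b)}W_a\otimes D$. Its kernel has dimension at least $\chi(Z,M;W)$, which proves \eqref{goal}.

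(2) and (3). We first check the hypothesis of Lemma \ref{sym}. In case (2), all equations defining $\widetilde Z$ have scalar coefficients, so $Z$ is invariant under the simultaneous action of the symmetric group $S_N$ on all layers. In case (3), we linearize without cancelling any letters. The negative columns then occur only in equations $y^-_{jo}=0$ and $y^-_{jo'}=A_iy^-_{jo}$, with $A_i$ in the $j$th family. The other equations involve only $v$ and the positive columns, and have scalar coefficients. So $Z$ is invariant under $S_N$ acting simultaneously on the positive layers, and under the transitive group of the $j$th family acting on the layer $(j,-)$ alone.

In both cases, then, $\chi(Z,M)$ is attained at a uniform $W$. Membership in $W\otimes D$ means that, for each $j$, the columns $y^+_{j1},\dots,y^+_{jd}$ satisfy certain $\F$-linear relations, and that $y^-_{j1},\dots,y^-_{jd}$ satisfy the same ones. Multiplication by any $G_j\in GL_N(D)$ preserves these relations. Hence $y\mapsto(y^+_{jo}-G_jy^-_{jo})_{j,o}$ sends $(Z\cap W)\otimes D$ into a space of dimension $\frac12\dim W$, and \eqref{goal} holds for \emph{every} $G$. This proves (3), where $\delta\ge0$ because $G=P$ is allowed. For (2), take $D=\mathcal D_\F(\Gamma)$ and let $G_j$ be $u_j$ times the identity matrix. Then $\rk_DQ(G)=N\rk_{\F[\Gamma]}Q$, and $\delta\ge0$ by \eqref{inner}.

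(4) Let $Z$ be the direct sum of $\{(v,A_1v)\colon v\in\F^N\}$ on the positive layer and $\{(v,-A_2v)\colon v\in\F^N\}$ on the negative layer. With $B=P_1A_2P_1^{-1}$, we have $Z_M\cong\ker(A_1+B)$. A compatible $W$ is determined by its positive part. The subspaces of $\F^2$ are $0$, $\F^2$, the line through $(0,1)$, and the lines through $(1,\alpha)$ for $\alpha\in\F$. So the possible positive parts are exactly the spaces
$$
\{(v,w)\colon v_i=0\text{ for }i\notin I,\ w_i=\omega_{ii}v_i\text{ for }i\in J\},
$$
with $I,J,\omega$ as in \eqref{r}. Such a space has dimension $|I|+|J^c|$, and therefore
\begin{align}
\chi(Z,M;W)&=\dim\ker(A_1-\omega)[J,I]+\dim\ker(B+\omega)[J,I]-|I|-|J^c|\label{atoms}\\
&=N-|I^c|-|J^c|-\rk(A_1-\omega)[J,I]-\rk(B+\omega)[J,I].\nonumber
\end{align}
Thus $\chi(Z,M)=N-r(A_1,B)$ and $\delta=\df(Z,M)$. Under the transitivity assumption, Lemma \ref{sym} allows us to take $\omega$ scalar and $I,J\in\{\emptyset,[N]\}$. This gives the last formula.
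\end{proof}

\begin{remark}
Relation \eqref{atoms} answers the question from the introduction. Up to the error in \eqref{bound}, the kernel of the sum is accounted for by kernels of compressions of $A_1-\omega$ and $B+\omega$, which are too large to be in general position. The matrix $\omega$ plays the part of the boundary value of a subordination function in \cite{Bel}. Other eigenvalues are covered by shifting $A_1$. In the transitive case we find that $\dim\ker(A_1+B-\lambda)$ equals
$$
\max\Big\{0,\ \max_{\alpha+\beta=\lambda}\big(\dim\ker(A_1-\alpha)+\dim\ker(A_2-\beta)-N\big)\Big\}
$$
up to an expected error of at most $54N^{3/4}$. This is the formula of \cite{BV}, now valid over any field.
\end{remark}

\section{Random covers and sparse graphs}

Let $X$ be a finite connected CW complex with a homomorphism $\pi_1(X)\to\Gamma$, where $\Gamma$ is free on $k$ generators. Sending the generators to independent uniform permutations of $[N]$ defines a random $N$-sheeted cover $X_N$. Let $c_i$ be the number of $i$-cells of $X$, and let $Q_i$ be the cellular boundary matrices over $\mathbb Z[\Gamma]$, so that those of $X_N$ are the matrices $Q_i(P)$. Put
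$$
b_i^{(2)}(\F)=c_i-\rk_{\F[\Gamma]}Q_i-\rk_{\F[\Gamma]}Q_{i+1}.
$$
For $\F=\mathbb C$, these are the $L^2$-Betti numbers of the $\Gamma$-cover of $X$, by \cite{Lin}.

\begin{corollary}\label{covers}
There is a constant $C$, depending only on $X$ and the homomorphism, such that with probability at least $1-e^{-\sqrt N}$ the inequalities
$$
0\le\dim_\F H_i(X_N;\F)-Nb_i^{(2)}(\F)\le CN^{3/4}
$$
hold for all $i$ and all fields $\F$ simultaneously.
\end{corollary}

\begin{proof}
Let $Q$ be one of the finitely many boundary matrices, and put $\rho_\F=\rk_{\F[\Gamma]}Q$. We must bound the nonnegative numbers $\delta_\F=N\rho_\F-\rk_\F Q(P)$. By Theorem \ref{main}(2), $\rho_\F=\lim_NN^{-1}\E\rk_\F Q(P)$. As $Q(P)$ is an integer matrix, it follows that $\rho_\F$ and $\delta_\F$ depend only on the characteristic of $\F$, and that $\rho_{\F_p}\le\rho_{\mathbb Q}$.

Given $C_1$, the estimate \eqref{bound} provides $C_2$, independent of $\F$ and $N$, with $\Prob(\delta_\F>C_2N^{3/4})\le e^{-C_1\sqrt N}$. For $C_1$ large enough, a union bound covers all boundary matrices, the field $\mathbb Q$, and all primes $p\le\exp(N^{1/4})$.

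Larger primes are handled deterministically. The rows of $Q(P)$ have bounded $\ell^1$-norm, so a nonzero minor of maximal size has absolute value at most $e^{C_3N}$. This minor is divisible by $p^h$, where $h=\rk_{\mathbb Q}Q(P)-\rk_{\F_p}Q(P)$. If $\log p>N^{1/4}$, then $h\le C_3N^{3/4}$, and so $\delta_{\F_p}\le\delta_{\mathbb Q}+C_3N^{3/4}$.
\end{proof}

Our second application uses the maps $g_{ab}$. Take finitely many vertices with prescribed positive degrees, of even sum $n$. Let $\Omega$ be the set of half-edges, and let $v(a)$ be the vertex of the half-edge $a$. A uniform perfect matching $M$ of $\Omega$ defines a random multigraph, the configuration model. We also allow its bipartite version, in which the half-edges on one side are matched uniformly onto those on the other. Fix in advance weights $w_{ab}\in\F\setminus\{0\}$ for all ordered pairs of distinct half-edges, and form the weighted adjacency matrix
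$$
H=\sum_{\{a,b\}\in M}\big(w_{ab}\,e_{v(a)v(b)}+w_{ba}\,e_{v(b)v(a)}\big),
$$
where the $e_{vv'}$ are matrix units. Let $\nu$ be the largest number of vertices that can be covered by vertex-disjoint edges and cycles. Loops and pairs of parallel edges count as cycles.

\begin{corollary}\label{sparse}
For every field, degree sequence and choice of weights as above, $\rk H\le\nu$ and $\E[\nu-\rk H]\le31n^{3/4}$.
\end{corollary}

\begin{proof}
A nonzero minor of size $\rho$ gives an injection, defined on $\rho$ vertices, which sends each of them to a neighbour. Its graph is a disjoint union of cycles and paths, and a path with $l$ edges contains a matching covering at least $l$ vertices. Hence $\rho\le\nu$.

For the other bound, take $d=2$ and write $z_a=(x_a,y_a)$. Define $Z$ by requiring, at every vertex, that the $x_a$ be equal and that the $y_a$ have sum zero. Put $g_{ab}(x,y)=(y/w_{ba},w_{ab}x)$. The gluing equations become $y_a=w_{ab}x_b$ and $y_b=w_{ba}x_a$, so $Z_M\cong\ker H$.

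Orient the edges and give each edge $e=(a,b)$ a commuting indeterminate $t_e$. Over the field of rational functions, the equations $z_a=t_eg_{ab}z_b$ describe the kernel of the matrix $H(t)$ with weights $t_ew_{ab}$ and $t_e^{-1}w_{ba}$. As in the proof of Theorem \ref{main}(1), $\dim\ker H(t)\ge\chi(Z,M)$. Thus $\rk H(t)-\rk H\le\df(Z,M)$. By Theorem \ref{glue} and the inequality $9\cdot2^{7/4}<31$, it remains to show that $\rk H(t)\ge\nu$.

Expand the principal minor of $H(t)$ on a set of $\nu$ vertices covered by disjoint edges and cycles. Its terms correspond to the coverings of this set by disjoint oriented cycles and non-loop edges, the latter being traversed in both directions. The Laurent monomial of a term records exactly its oriented cycles. Choose a term whose cycles cover as many vertices as possible. The remaining vertices have a unique perfect matching, since two different ones would produce a further cycle. So this monomial occurs only once, and the minor is nonzero.
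\end{proof}

Some error term is unavoidable in Theorem \ref{main}. For $Q=u_1-1$, the difference $\delta$ in part (2) is the number of cycles of a uniform permutation, whose mean is asymptotic to $\log N$. We do not know where the optimal bound lies between $\log N$ and $N^{3/4}$.

\end{document}
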